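# Conic quadratic reformulations by counting pairs in the tower of variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the inequality $t_0^{2^m}\le t_1^{r_1}\cdots t_n^{r_n}$, where $n\ge 2$, the variables $t_1,\dots,t_n$ are non-negative, and the positive integers $r_i$ sum to $2^m$. Kian, Berk and Gürler showed that it can be represented by $\Lambda$ three-dimensional cone constraints and $\Lambda-1$ auxiliary variables, where $\Lambda+1$ is the total number of ones in the binary expansions of the $r_i$. We prove this by a single subtraction. The classical tower of variables has $2^m-1$ constraints, and exactly $2^m-1-\Lambda$ of them become unnecessary when identical variables are paired first.

## 1. Introduction

This note concerns the *n-block-power-m* inequalities of Definition 1 below. They arise in optimization models that contain rational powers, $p$-norms or weighted geometric means. Before such a model can be passed to a second-order cone solver, each of these inequalities has to be replaced by constraints of the form $w^2\le uv$, preferably by few of them.

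The main theorem of Kian, Berk and Gürler [6, Proposition 1] bounds the number of constraints needed in terms of the binary digits of the exponents. We give a simpler, self-contained proof of this bound. The earlier arguments known to us use the digits to assemble the constraints, and so must justify that the assembly can always be completed. Our construction needs only that an even number of factors can be split into pairs. The digits appear afterwards, when the pairs are counted.

Section 2 contains the definitions and reviews earlier work. Section 3 gives the proof, an algorithmic version of the construction, and a comment on minimality. Section 4 illustrates the count, and Section 5 concludes.

## 2. Preliminaries and literature review

We use the terminology of [6]. The variable $t_0$ may have either sign. All other variables, including auxiliary ones, are non-negative.

**Definition 1.** An *n-block-power-m inequality* is an inequality

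$$t_0^{2^m}\le t_1^{r_1}t_2^{r_2}\cdots t_n^{r_n},\tag{1}$$

in which $t_1,\dots,t_n$ are distinct variables and $r_1,\dots,r_n$ are positive integers with sum $2^m$.

For $n=1$, (1) is the linear condition $|t_0|\le t_1$ and there is nothing to reformulate. We therefore take $n\ge2$, as is implicit in [6]. Then $m\ge 1$ and every $r_i<2^m$.

**Definition 2.** A *cone constraint* is a 2-block-power-1 inequality $w^2\le uv$. A *conic reformulation* of (1) is a system of cone constraints in $t_0,\dots,t_n$ and some auxiliary variables, such that (1) holds if and only if the system is satisfied for some values of the auxiliary variables.

The *tower of variables* of Ben-Tal and Nemirovski [3] (see also [2]) treats a product of $2^m$ factors. It pairs the factors, replaces each pair $uv$ by a variable $w$ with $w^2\le uv$, and repeats. This takes $2^m-1$ constraints. It is well known, and noted in [6], that a pair $uu$ needs no constraint.

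For three exponents, reformulations with $O(m)$ constraints were obtained from binary trees in [1, 8]. Morenko et al. [9] pair the two odd exponents and then halve. The construction closest to ours is that of Blanco, Puerto and El Haj Ben Ali [5, Lemma 3]. They obtain a level-by-level system of the same kind for three exponents, through a case analysis of the possible digit patterns. Minimal reformulations for general rational weights are studied in [4, 10].

For arbitrary $n$, the proof in [6] repeatedly selects two exponents that share a power of two in their binary expansions. It moves this power to a new variable by a substitution lemma, and tracks the total number of binary ones. To be complete, that argument needs two further checks: a shared power always exists, and the process ends at a single cone constraint. Both follow from the uniqueness of the binary expansion of $2^m$, although this is not spelled out in [6].

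One could also start from a binary tree with one leaf, at the appropriate depth, for each binary one of the exponents. This is the tree of Knuth and Yao [7] for the distribution $(r_i/2^m)_i$, and its existence is the converse of Kraft's inequality. Our construction produces such a tree, but uses neither result.

Our two ingredients, the tower and Legendre's formula, are classical. The contribution is the observation that together they already prove the bound of [6].

## 3. Problem statement and proof

Call a pair of factors a *twin* if it consists of two copies of the same variable. We run the tower with one rule: form as many twins as possible. The following instance is taken from [6].

**Example 1.** For $t_0^8\le t_1^2t_2^3t_3^3$, the successive levels are

$$
\begin{aligned}
t_0^8&\le (t_1t_1)(t_2t_2)(t_3t_3)(t_2t_3),\\
t_0^4&\le (t_1t_2)(t_3w_1), &&\text{with } w_1^2\le t_2t_3,\\
t_0^2&\le (w_2w_3), &&\text{with } w_2^2\le t_1t_2,\quad w_3^2\le t_3w_1 .
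\end{aligned}
$$

Three of the seven pairs are twins. The other four give the four cone constraints.

Let $\Omega(r)$ denote the set of powers of two in the binary expansion of $r$. For instance, $\Omega(11)=\{1,2,8\}$.

**Remark 1** (Legendre's formula). The number $\lfloor r/2^\ell\rfloor$ is the sum of $a/2^\ell$ over those $a\in\Omega(r)$ with $a\ge2^\ell$. Summing the geometric series for each $a$ gives

$$\sum_{\ell\ge1}\Big\lfloor \frac r{2^\ell}\Big\rfloor=\sum_{a\in\Omega(r)}(a-1)=r-|\Omega(r)|.\tag{2}$$

**Proposition 1** (Kian, Berk and Gürler). *Every n-block-power-m inequality with $n\ge2$ has a conic reformulation with*

$$\Lambda=\sum_{i=1}^n|\Omega(r_i)|-1$$

*cone constraints and $\Lambda-1$ auxiliary variables.*

**Proof.** Write the right-hand side of (1) as a product of $2^m$ single variables, and split them into pairs with as many twins as possible. Replace each twin $uu$ by $u$, replace each other pair $uv$ by a new variable $w$ subject to $w^2\le uv$, and halve the exponent of $t_0$. The result is equivalent to the previous inequality: the new right-hand side is largest when every $w$ equals $\sqrt{uv}$, and then we have just taken the square root of both sides. After $m-1$ such levels the inequality has the form $t_0^2\le uv$. We count this $uv$ as the only pair of level $m$.

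In all there are $2^{m-1}+\dots+2+1=2^m-1$ pairs. A new variable is never repeated in the product, and each level halves the number of copies of $t_i$, rounding down. So the twins of level $\ell$ are exactly $\lfloor r_i/2^\ell\rfloor$ pairs $t_it_i$ for each $i$. In particular the last pair is not a twin, since $r_i<2^m$. There is one cone constraint for each pair that is not a twin, so by (2) their number is

$$(2^m-1)-\sum_{i=1}^n\big(r_i-|\Omega(r_i)|\big)=\Lambda .$$

Each of them except the last introduces one auxiliary variable. $\square$

The proof uses no division, and the exponent of $t_0$ stays even throughout. It therefore covers zero values of the variables and negative values of $t_0$. Nothing below is needed for Proposition 1.

### 3.1. An algorithmic form

The $2^m$ factors need not be written out. At each level, the factors outside twins are the variables created at the previous level, together with one copy of each $t_i$ whose current exponent is odd. This gives the following procedure.

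**Algorithm 1.** *Input:* the exponents $r_1,\dots,r_n$ of (1). *Output:* $\Lambda$ cone constraints.

Set $W=\emptyset$. For $\ell=1,\dots,m$:

1. Split $W\cup\{t_i: r_i\text{ is odd}\}$ into pairs in any way.
2. For each pair $\{u,v\}$, output $w^2\le uv$, where $w$ is a new variable if $\ell<m$ and $w=t_0$ if $\ell=m$.
3. Let $W$ be the set of these variables $w$, and replace each $r_i$ by $\lfloor r_i/2\rfloor$.

In terms of the original exponents, the number of constraints produced at level $\ell$ is

$$c_\ell=2^{m-\ell}-\sum_{i=1}^n\Big\lfloor \frac{r_i}{2^\ell}\Big\rfloor .\tag{3}$$

This is the sum of the fractional parts of the $n$ numbers $r_i/2^\ell$, so $c_\ell\le n-1$. The algorithm thus takes $O(mn)$ arithmetic and list operations.

### 3.2. Relation to minimal reformulations

Suppose the factors are paired by any other rule, and each pair that is not a twin still receives its own variable. The copies of $t_i$ that survive a level correspond to the twins $t_it_i$ of that level. Hence level $\ell$ has at most $\lfloor r_i/2^\ell\rfloor$ such twins, and the same subtraction gives at least $\Lambda$ constraints. So $\Lambda$ is the minimum over towers of this kind.

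It need not be the minimum over all conic reformulations, because an auxiliary variable can be reused. As found in [6], the inequality of Example 1 is also represented by the three constraints $w_1^2\le t_2t_3$, $w_2^2\le t_1w_1$ and $t_0^2\le w_1w_2$.

## 4. Numerical illustration

Table 1 shows the count for four small instances, with the level sizes computed from (3). The first row has no twins and is the classical tower. In the last row, twins remove 20 of the 31 constraints.

**Table 1.** Pairs, twins and cone constraints.

| $(r_1,\dots,r_n)$ | $m$ | Pairs | Twins | $(c_1,\dots,c_m)$ | $\Lambda$ |
|---|---|---|---|---|---|
| $(1,1,1,1)$ | 2 | 3 | 0 | $(2,1)$ | 3 |
| $(2,3,3)$ | 3 | 7 | 3 | $(1,2,1)$ | 4 |
| $(5,11)$ | 4 | 15 | 11 | $(1,1,1,1)$ | 4 |
| $(7,7,7,11)$ | 5 | 31 | 20 | $(2,3,3,2,1)$ | 11 |

## 5. Conclusion

The bound of Kian, Berk and Gürler is the exact size of the tower of variables when identical factors are paired first and their constraints are omitted. Its proof then needs no search for shared digits, no tracking of digits through the substitutions, and no analysis of where the process stops. The tower always has $m$ levels and $2^m-1$ pairs, and it remains only to subtract the twins.
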